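\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tO}{\widetilde O}
\newcommand{\hull}{\operatorname{hull}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Low-rank bandits with adversarial scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ users who arrive in an arbitrary order and are shown one of $k$ arms. The mean reward is an entry of an unknown $n\times k$ matrix of rank $r$, multiplied by a hidden adversarial scale. For every fixed $r\ge2$, we prove that the minimax regret against the best arm of each user is $\sqrt{(n+k)T}$ up to logarithmic factors. For $r=k^{o(1)}$, the same holds up to a further factor $k^{o(1)}$. We assume no incoherence, conditioning or clustering. Even for i.i.d.\ users and no scaling, the best earlier $\sqrt T$ bound that we know is of order $(n+k)^{3/4}\sqrt T$, for incoherent and well-conditioned matrices. Our main tool completes a low-rank matrix on an arbitrary set of entries, from few noisy queries inside that set, so that most rows contain no large error at all. The result is statistical: the algorithm takes exponential time.
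\end{abstract}

\section{Introduction}

An advertising platform learns from clicks, while the willingness of its users to click changes for reasons that it cannot observe. Lykouris, Mirrokni and Paes Leme \cite{LMP} model this by \emph{adversarial scaling}. Arm $a$ has mean reward $q^t\theta(a)$ in round $t$, where $\theta(a)$ is a fixed quality and $q^t$ is hidden and arbitrary. They show that a learner can exploit this product structure without modeling $q^t$.

Their model has rank one, so all users prefer the same ad. With two or more factors users disagree, and the platform must learn both the tastes of $n$ users and the attributes of $k$ ads. Treating each user separately gives regret of order $\sqrt{nkT}$. A matrix of rank $r$ has only about $r(n+k)$ parameters, which raises the basic statistical question of online collaborative filtering:
\begin{center}
\emph{Do the costs of learning about users and about arms add, or do they multiply?}
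\end{center}

Counting parameters does not answer it, for two reasons. First, a regret of order $\sqrt T$ allows precise measurements only of arms that are already nearly optimal for the current user. These entries form an irregular pattern, which need not contain a full row, a full column, or even a $2\times2$ block. Second, a fitted matrix is accurate only on most entries, and the best arm of every user may be among the exceptions. Optimism does not remove this difficulty, because a rank-one change can make any unobserved entry large.

\paragraph{Our contribution.}
We show that the costs add. For every matrix of rank at most $r$, every sequence of users and every sequence of scales, our algorithm has regret
\[
\tO\Big(\min\Big\{r^{5/2}(2\log_2k+3)^r,\ \ r^{9/2}e^{2\sqrt{\ln k\,\ln(r+2)}}\Big\}\cdot\sqrt{(n+k)T}\Big).
\]
A standard lower bound is $\Omega(\sqrt{r(n+k)T})$. This determines the minimax regret up to logarithms for each fixed rank, and determines its exponents for all $r=k^{o(1)}$. The order of arrival is arbitrary, so the result also covers $n$ bandit tasks solved one after another, with no diversity assumption on the tasks.

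The core is a completion theorem (Theorem~\ref{thm:completion}). There are $N\ge k$ rows, and each comes with an arbitrary set of entries that may be queried. With about $s$ noisy queries per row, we recover \emph{every} entry of that set in all but about $N/s$ rows. The reason is that rare errors in predicting a low-rank matrix cannot be placed freely. If rows have $m$ entries and $b\ll m$ errors each, then about $k(b+1)/m$ bits confine the large errors to a small fraction of each row. Rarer errors are harder to hit by sampling, but proportionally fewer hits are needed to learn those bits.

\paragraph{Related work.}
Three lines of work are closest.
\begin{itemize}
\item \emph{Low-rank contextual bandits.} Jain and Pal \cite{JP} obtain a $T^{2/3}$ rate for general rank and a $\sqrt T$ rate for rank one, under incoherence. Jedra et al.\ \cite{JRSP} obtain $\mathrm{poly}(r)(n+k)^{3/4}\sqrt T$ for i.i.d.\ users and incoherent, well-conditioned matrices. Their algorithms are efficient, unlike ours. The rate $\sqrt{(n+k)T}$ was known when users fall into few clusters \cite{PSSJ,Lee}. In particular, Lee et al.\ \cite{Lee} prove $\tO(\sqrt{r^3(n+k)T})$ for i.i.d.\ users when the matrix has only $r$ distinct rows. Reducing general low rank to clusters by discretization makes the exponent of $T$ depend on $r$.
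\item \emph{Adversarial bandits.} For one user, there are algorithms that adapt to stochastic structure and tolerate arbitrary rewards \cite{ZS,ITH}. For a policy class $\Pi$, regret $\tO(\sqrt{kT\log|\Pi|})$ is attainable \cite{ACFS}, and recently also with an optimization oracle and a sampler of i.i.d.\ contexts \cite{BH}. Already in rank three, any map from users to arms can be the optimal policy, so these bounds give $\sqrt{nkT}$ here.
\item \emph{Adaptive matrix completion.} Adaptive queries can weaken incoherence assumptions \cite{KS,BZ}. These methods read an entire row or column when they detect a new direction, which our learner cannot do.
\end{itemize}

We borrow several ideas. The outer loop is arm elimination \cite{EMM}. Randomizing over arms and measuring time by clicks come from \cite{LMP}, and geometric click counts are used in a similar way in \cite{AAGZ}. We also use barycentric spanners \cite{AK}, the Exp3 update \cite{ACFS}, and halving and weighted majority \cite{LW}. Lemma~\ref{lem:volume} is a volume argument of the kind used for eluder dimension \cite{RV}. Lemma~\ref{lem:advice} is inspired by the fingerprints of the container method \cite{KW}.

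\section{Model}\label{sec:model}

There are $n$ users, $k\ge2$ arms and an unknown matrix $M\in[0,1]^{n\times k}$ of rank at most $r\le\min(n,k)$. The learner knows $n,k,r$ and the horizon $T$. Before play, an adversary fixes users $i^1,\dots,i^T$ and scales $q^1,\dots,q^T\in[0,1]$. In round $t$:
\begin{itemize}
\item The learner sees $i^t$, but not $q^t$, and chooses an arm $a^t$.
\item It observes a reward in $[0,1]$ whose mean, given the past and $a^t$, is $q^tM(i^t,a^t)$.
\end{itemize}
The case $n=r=1$ is the model of \cite{LMP} with oblivious scales. The case $q^t\equiv1$ is the low-rank contextual bandit. Users drawn i.i.d.\ from any distribution are covered by conditioning on their sequence.

\paragraph{Regret.} The benchmark plays the best arm in every round:
\[
\Reg=\E\sum_{t=1}^Tq^t\Big(\max_aM(i^t,a)-M(i^t,a^t)\Big).
\]
We assume $T\ge n+k$, since otherwise $\Reg\le T\le\sqrt{(n+k)T}$. The notation $\tO$ hides an absolute constant times an absolute power of $\log T$.

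\paragraph{Normalization.}
By tossing a coin whose bias is the reward, we turn rewards into clicks in $\{0,1\}$. We may assume $\max_aM(i,a)=1$ for all $i$. Indeed, we can divide each nonzero row by its maximum and move that factor into $q^t$, and replace each zero row by a nonzero one with $q^t=0$. (The case $M=0$ is trivial.)

Let $\mathcal B$ be a set of at most $r$ arms whose columns form a basis of maximum volume for the column space. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. Hence
\begin{equation}\label{eq:spanner}
M(i,a)=\langle u_i,\theta_a\rangle\ \text{ with }u_i\in[0,1]^r,\ \theta_a\in[-1,1]^r,
\qquad\text{and}\qquad\sum_{a\in\mathcal B}M(i,a)\ge1 .
\end{equation}

\section{An algorithm whose costs add}\label{sec:algorithm}

Let $h=\lceil\log_2k\rceil$. The algorithm has two tuning parameters, a real $C>1$ and an integer $\ell\in[1,h]$. Put
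\[
N=2n+k,\qquad \chi=\Big(\frac{C+1}{C-1}\Big)^{r+1},\qquad \rho=k^{1/\ell},\qquad W=8\ell C^{2\ell}.
\]
We state the completion theorem in Section~\ref{ssec:completion} and derive the regret bound from it in Section~\ref{ssec:elimination}.

\subsection{Completion on a mask}\label{ssec:completion}

Fix an accuracy $\eps\in[1/T,1/W)$ and an integer $s\le T$. There are at most $N$ rows. Row $i$ has a \emph{mask} $A_i\subseteq[k]$ and hidden values $z_i(a)=\langle v_i,\theta_a\rangle$, where $v_i\in[0,T^2]^r$ and $\theta_a\in[-1,1]^r$. A query to $a\in A_i$ returns an \emph{answer} in $[0,2]$ that is within $\eps/2$ of $\min(z_i(a),2)$.

Users progress at different speeds and may leave, so we organize the computation as a \emph{pipeline}. This is a sequence of \emph{stations}, each with its own memory and independent coins. Public coins may also be tossed between stations. A row visits the stations in order and carries a message, initially its mask.

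To serve a row, a station fills $s$ slots with arms of the mask or with blanks. This choice uses only the message, earlier public coins, and fresh coins reserved for that row. The station then reads the answers and updates its memory. Finally, it either forwards the row with a new message or stops it with one of three outcomes:
\begin{itemize}
\item a \emph{witness}, which is an arm whose answer exceeded $1$;
\item an \emph{estimate} $\hat z_i:A_i\to[0,1]$;
\item \emph{giving up}.
\end{itemize}
For each station, an adversary chooses which of the waiting rows are served, their order, and the admissible answer that each arm would receive in each slot. These choices may depend on the coins that precede the station in the pipeline, and on no other coins.

A row \emph{fails} if it is given up, or if it receives an estimate with $\max_{a\in A_i}|\hat z_i(a)-z_i(a)|>W\eps$. A row that the adversary stops serving does not fail.

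\begin{theorem}\label{thm:completion}
There is a positive integer $K=\tO(r^3\chi^2\rho)$, independent of $\eps$ and $s$, with the following property. Whenever $K\le s\le T$, there is a pipeline with $\tO(1)$ stations in which, for all rows and all adversaries, the expected number of failures is at most $KN/s$.
\end{theorem}

The proof is in Section~\ref{sec:completion}.

\subsection{Arm elimination with completion}\label{ssec:elimination}

Cut the visits of each user into consecutive \emph{sessions} of $L=\lceil T/(n+k)\rceil$ visits, the last possibly shorter. There are at most $n+T/L\le N$ sessions. For a session of user $i$, write $y=M(i,\cdot)$ and call $1-y(a)$ the gap of arm $a$.

A session keeps an active set $A$ and a \emph{reference arm} $c$. It enters a pipeline as the row $z=y/(4y(c))$ with mask $A$. Clicks on $c$ serve as its clock. This cancels the scales, and it makes the duration of a measurement independent of the arms being measured. For $j\ge0$ let
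\[
\eps_j=\frac{2^{-j}}{32W},\qquad s_j=\big\lfloor\eps_j\sqrt{KL}\big\rfloor,\qquad w_j=\Big\lceil\frac{\kappa\ln T}{\eps_j^2}\Big\rceil,
\]
where $\kappa$ is a large absolute constant. Let $j^*$ be the first $j$ with $s_j<K$. For $j<j^*$ we have $K\le\eps_j^2L$, so $\eps_j\ge1/T$ and $s_j\le T$. Also,
\begin{equation}\label{eq:last}
j^*=O(\log T),\qquad 2^{-j^*}<32W\sqrt{K/L}.
\end{equation}
Phase $j<j^*$ uses the pipeline of Theorem~\ref{thm:completion} with parameters $(\eps_j,s_j)$. Phase $0$ has $\lceil2\log_2T\rceil+1$ independent copies of it, and every other phase has one. All sessions share these pipelines. They also share weights $\omega_1,\dots,\omega_k$, initially equal to $1$.

\begin{algorithm}[H]
\caption{The course of one session}\label{alg:main}
\begin{enumerate}
\item \emph{Warm-up.} Until the first click, play arm $a$ with probability $p_a=\frac{\omega_a}{2\sum_{a'}\omega_{a'}}+\frac1{2k}$. Let $c$ be the clicked arm, and multiply $\omega_c$ by $e^{1/(2kp_c)}$. Set $A=[k]$ and $j=0$.
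\item While $j<j^*$, pass through a pipeline of phase $j$ with mask $A$. For each station, run a \emph{batch} as follows. Add a clock slot to the $s_j$ slots of the station. At each visit, choose a slot uniformly and play its arm, where the clock and the blanks play $c$. When the clock slot has received $w_j$ clicks, the station serves the row. A slot with $X$ clicks gets the answer $\min(X/(4w_j),2)$.
\begin{itemize}
\item On an estimate $\hat z$, let $c$ maximize $\hat z$ on $A$, keep in $A$ only the arms with $\hat z(a)\ge\hat z(c)-2W\eps_j$, and increase $j$ by one.
\item On a witness in phase $0$, make it the reference and repeat phase $0$ in the next copy.
\item On any other outcome, or if no copy remains, go to step 3.
\end{itemize}
\item Play $c$ for the rest of the session.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} has regret
\[
\Reg=\tO\Big(r^{5/2}\Big(\frac{C+1}{C-1}\Big)^{r+1}C^{2\ell}\,k^{1/(2\ell)}\sqrt{(n+k)T}\Big).
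\]
\end{theorem}

We need two lemmas. The first shows that the warm-up is cheap and that its clocks are fast on average.

\begin{lemma}\label{lem:warm}
Let $Q_0$ be the sum of $q^t$ over all warm-up rounds, and let $c_0$ denote the first reference of a session. Summing over the sessions that finish the warm-up,
\[
\E\sum\frac1{y(c_0)}\le\E Q_0\le r(2k\ln k+4N).
\]
\end{lemma}
\begin{proof}
A warm-up round that plays $a$ adds $1/y(a)$ to the sum with probability $q^ty(a)$. This gives the first inequality.

For the second, note that $1/(2kp_c)\le1$, that $e^x\le1+2x$ on $[0,1]$, and that $\omega_c/\sum_a\omega_a\le2p_c$. So each update multiplies the total weight by at most $1+2/k$. There are at most $N$ updates, and the final weights therefore satisfy $\ln\omega_a\le\ln k+2N/k$. On the other hand, $\E\ln\omega_a=\frac1{2k}\E\sum_{t\text{ in warm-up}}q^tM(i^t,a)$. Sum over $a\in\mathcal B$ and use \eqref{eq:spanner}.
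\end{proof}

Represent the \emph{noise} by independent uniform variables $U^t,V^t$ on $[0,1]$. A click occurs when $U^t\le q^tM(i^t,a^t)$, and $V^t$ selects the slot or the warm-up arm. The noise is independent of the coins of the pipelines.

\begin{lemma}\label{lem:simulation}
There is an event $\Omega$ of probability at least $1-2/T$, determined by the noise, on which every clicked arm has $y(a)>T^{-2}$ and the following holds. Given the noise and the coins of earlier pipelines, each pipeline faces an instance of the problem of Section~\ref{ssec:completion}.
\end{lemma}
\begin{proof}
Fix a starting round, a phase $j$, a reference $c$ with $y(c)>0$, a slot, and an arm $a$ for that slot. Among the clicks in this slot or in the clock slot, each belongs to the former independently with probability $y(a)/(y(a)+y(c))$, whatever the scales are. Extend this sequence independently if the session ends. The count $X$ before the $w_j$-th clock click is then a sum of $w_j$ independent geometric variables with mean $4z(a)$.

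If $z(a)\le2$, these variables have uniformly exponential tails. By Bernstein's inequality, the answer is within $\eps_j/2$ of $\min(z(a),2)$ except with probability $T^{-6}$, for large $\kappa$. If $z(a)>2$, only the lower tail matters, and $X$ stochastically dominates the count for $z(a)=2$.

There are at most $T^5$ choices of the five items fixed above. Let $\Omega$ be the event that all the corresponding batches that finish give accurate answers, and that $U^t>T^{-2}$ for all $t$. On $\Omega$, a row that is ever served has a clicked reference. So its vector $v=u_i/(4y(c))$ lies in $[0,T^2]^r$.

It remains to check the restriction on the adversary. Fix the noise, which determines all warm-ups. Order all stations by pipeline, with the copies of phase $0$ first, and then by position. We claim that a session's starting round at a station, its message and its reference depend only on the coins preceding that station. Suppose this holds at one station. The starting round, the reference and the noise determine whether and when the batch ends, regardless of the arms in the slots. They also determine the answer that any arm would receive in any slot. Thus the served rows, their order and the potential answers depend only on preceding coins. The outputs depend in addition only on the station's own coins, which proves the claim at the next station.
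\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The complement of $\Omega$ contributes at most $2$ to the regret, and the warm-ups contribute at most $\E Q_0=\tO(rN)$.

\textbf{Before the first failure.} Work on $\Omega$ and consider a session that has not yet failed. We claim that in phase $j$ its set $A$ contains a best arm, and that all gaps in $A$ are at most $2^{-j}$. This is clear for $j=0$. An estimate of accuracy $W\eps_j$ keeps every best arm of $A$. Every arm that it keeps is within $4W\eps_j$ of the best in terms of $z$, and so has gap at most $16W\eps_j\,y(c)\le2^{-j-1}$. This proves the claim.

In a phase $j\ge1$ we have $c\in A$, so $y(c)\ge1/2$ and $z\le1/2$, and there is no witness. In phase $0$, a witness $a$ has $z(a)\ge1/2$, that is, $y(a)\ge2y(c)$. Hence $y(c)\ge y(c_0)>T^{-2}$ throughout phase $0$, and the copies are never exhausted.

\textbf{Cost of the batches.} Call a batch of phase $j$ \emph{regular} if, at its start, all gaps in $A$ are at most $2^{-j}$ and $y(c)\ge y(c_0)/2$. On $\Omega$, all batches up to the first failure are regular.

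We bound the cost of regular batches without conditioning on $\Omega$. A round of a batch yields a clock click with probability $q^ty(c)/(s_j+1)$, and a batch has at most $w_j$ such clicks. Given the history at its start, a regular batch therefore has expected regret at most
\[
2^{-j}\cdot\frac{w_j(s_j+1)}{y(c)}=\frac{\tO(W\sqrt{KL})}{y(c_0)}.
\]
A session has $\tO(1)$ batches. By Lemma~\ref{lem:warm}, the total is $\tO(rNW\sqrt{KL})$.

\textbf{Cost of the remaining rounds.} Active sets only shrink, and a session plays only active arms. A first failure in phase $j$ thus costs at most $2^{-j}L$. By Theorem~\ref{thm:completion} and Lemma~\ref{lem:simulation}, each of the $\tO(1)$ pipelines contributes at most
\[
\frac{KN}{s_j}\cdot2^{-j}L=O(NW\sqrt{KL}).
\]
A session that completes all phases without failing pays at most $2^{-j^*}L\le32W\sqrt{KL}$ afterwards, by \eqref{eq:last}.

Altogether $\Reg=\tO(rW\sqrt K\cdot N\sqrt L)$. Finally, $N\sqrt L=O(\sqrt{(n+k)T})$.
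\end{proof}

\begin{corollary}
With suitable tuning,
\[
\Reg=\tO\Big(\min\Big\{r^{5/2}(2\log_2k+3)^r,\ \ r^{9/2}e^{2\sqrt{\ln k\,\ln(r+2)}}\Big\}\sqrt{(n+k)T}\Big).
\]
\end{corollary}
\begin{proof}
For the first bound take $\ell=h$ and $C=1+1/h$. Then $C^{2\ell}k^{1/(2\ell)}=O(1)$ and $\chi=(2h+1)^{r+1}$. For the second take $C=r+2$ and $\ell=\lceil\frac12\sqrt{\ln k/\ln C}\,\rceil$. Then $\chi\le e^2$ and $C^{2\ell}k^{1/(2\ell)}\le C^2e^{2\sqrt{\ln k\ln C}}$.
\end{proof}

\begin{remark}[Lower bound]
For $T'\ge k'\ge2$, there is a prior on $k'$-armed Bernoulli bandits under which every learner has regret $\Omega(\sqrt{k'T'})$ in $T'$ rounds \cite{ACFS}. Let $r\ge2$, $T\ge r\max(n,k)$ and $q^t\equiv1$. Giving $r$ users independent $k$-armed instances and $\lfloor T/r\rfloor$ visits each forces regret $\Omega(\sqrt{rkT})$. Giving all $n$ users independent instances on the first $r$ arms, and $\lfloor T/n\rfloor$ visits each, forces $\Omega(\sqrt{rnT})$. With zeros elsewhere, both matrices have rank at most $r$. So the minimax regret is $\Omega(\sqrt{r(n+k)T})$.
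\end{remark}

\section{Finding the errors of a low-rank prediction}\label{sec:completion}

We now prove Theorem~\ref{thm:completion}. The pipeline first predicts most entries of a row correctly. It then isolates half of the mask that contains all the large errors, and starts again on that half.

Let $\cG$ be the set of vectors in $[-T^2,T^2]^r$ whose coordinates are multiples of $1/(4rT^3)$, so that $\ln|\cG|=\tO(r)$. Rounding every $v_i$ and $\theta_a$ toward zero into $\cG$ changes each value by at most $1/(2T)\le\eps/2$. From now on $v_i,\theta_a,z_i$ denote the rounded objects. Answers are within $\eps$ of $\min(z_i(a),2)$, and it suffices to reach accuracy $(W-1)\eps$.

Given a prediction $\hat z_i$ with values in $[0,1]$, an arm $a$ is a \emph{$\tau$-error} if $|z_i(a)-\hat z_i(a)|>\tau$. The \emph{deviation} of an answer is its distance from $\hat z_i(a)$. Truncation at $2$ never increases an error and never reduces it below $1$. Hence, for $\tau<1$,
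\begin{equation}\label{eq:deviation}
\text{deviation}>\tau+\eps\quad\Longrightarrow\quad\tau\text{-error}\quad\Longrightarrow\quad\text{deviation}>\tau-\eps.
\end{equation}
We use the parameters
\[
d=\big\lceil\chi(r+1)\log_2((r+1)T^3)\big\rceil,\qquad\gamma=\frac1{8\ell h},\qquad\eta=\frac{\gamma}{4d\ell},\qquad\lambda=64\ln T.
\]
To \emph{sample} a set $B$ with size bound $m\ge|B|$ means to fill the $s$ slots independently, choosing each arm of $B$ with probability $1/m$ and a blank otherwise.

\subsection{Rare errors have short descriptions}

For a finite $X\subset\mathbb R^{r+1}$, let $\hull(X)$ be the convex hull of $X$, $-X$ and the cube $[-\xi,\xi]^{r+1}$, where $\xi=1/((r+1)T)$.

\begin{lemma}\label{lem:volume}
If $x_1,\dots,x_p\in[-T^2,T^2]^{r+1}$ and $x_j\notin C\cdot\hull(\{x_1,\dots,x_{j-1}\})$ for all $j$, then $p\le d$.
\end{lemma}
\begin{proof}
Let $P=\hull(\{x_1,\dots,x_{j-1}\})$ and $\alpha=(C-1)/(C+1)$. The next hull contains $(1-\alpha)x_j+\alpha P$. In the norm with unit ball $P$, every point of this set has norm greater than $(1-\alpha)C-\alpha=1$, so the set is disjoint from $P$. Each step thus multiplies the volume by at least $1+\alpha^{r+1}=1+1/\chi\ge2^{1/\chi}$. The total growth is at most $(T^2/\xi)^{r+1}$.
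\end{proof}

Fix parameters $(J,m,b,\tau)$ with $J\subseteq[k]$, $0\le b\le\eta m$ and $\tau\ge\eps$. An \emph{input sequence} consists of at most $N$ rows, each with a set $B_i\subseteq J$ of size at most $m$ and a prediction $\hat z_i:B_i\to[0,1]$. The predictions are arbitrary and need not have low rank. A row is \emph{light} if $B_i$ contains at most $b$ $\tau$-errors, and \emph{heavy} otherwise. An \emph{expert} is a rule that, for each $i$, maps $(B_1,\hat z_1),\dots,(B_i,\hat z_i)$ to a subset of $B_i$.

\begin{lemma}\label{lem:advice}
There is a family $\cE$ of experts, independent of the hidden vectors, whose outputs have size at most $2d\eta m$ and which satisfies
\[
\ln|\cE|\le\frac{d|J|(b+1)}{\eta m}\ln\big(2N|\cG|(k+1)\big).
\]
For every input sequence, some expert in $\cE$ outputs sets that contain all $C^2\tau$-errors of all light rows.
\end{lemma}
\begin{proof}
A \emph{hint} is a triple $(i,v,E)$, where $i\in[N]$ is a position, $v\in\cG$, and $E$ is a set of at most $b$ arms. There are at most $N|\cG|(k+1)^b$ hints. We define one expert for each list of at most $d|J|/(\eta m)$ hints with distinct positions. This gives the bound on $|\cE|$.

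The expert stores a set $X_a\subset\mathbb R^{r+1}$ for each $a\in J$, initially empty. At row $i$ it defines, for each $v\in\cG$,
\[
D_i(v)=\big\{a\in B_i:\ (v,\hat z_i(a))\notin C\cdot\hull(X_a)\big\},
\]
and calls $v$ \emph{plausible} if $|D_i(v)|\le2\eta m$.
\begin{itemize}
\item If it has a hint $(i,v,E)$, it outputs $E\cap B_i$. It then adds $(v,\hat z_i(a))$ to $X_a$ for every $a\in D_i(v)\setminus E$.
\item Otherwise it starts from $Y=\emptyset$. While some plausible $g$ has $(g,1)\notin C\cdot\hull(Y)$, it adds the first such $(g,1)$ to $Y$. It outputs the union of $D_i(g)$ over $(g,1)\in Y$.
\end{itemize}
By Lemma~\ref{lem:volume}, $|Y|\le d$ and $|X_a|\le d$ at all times. In particular, the outputs have the stated size.

Given an input sequence, construct a list by going through the rows in order. Whenever row $i$ is light and its true vector $v_i$ is not plausible, give the hint $(i,v_i,E)$, where $E$ is the set of its $\tau$-errors. Each such hint adds more than $2\eta m-b\ge\eta m$ points to the sets $X_a$. These sets hold at most $d|J|$ points in total, so the list is short enough.

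Consider the linear form $f_a(x)=\langle x,(\theta_a,-1)\rangle$. We have $|f_a|\le\tau$ on $X_a$, since errors are never stored, and $|f_a|\le1/T\le\tau$ on the small cube. So $|f_a|\le\tau$ on $\hull(X_a)$.

In a hinted row, the output contains all $\tau$-errors. In any other light row, $v_i$ is plausible, so $(v_i,1)\in C\cdot\hull(Y)$. Let $a\in B_i$ lie outside the output. The linear map $(v,t)\mapsto(v,t\hat z_i(a))$ sends $Y$ into $C\cdot\hull(X_a)$, and it sends the small cube into itself. It therefore sends $\hull(Y)$ into $C\cdot\hull(X_a)$. It follows that $(v_i,\hat z_i(a))\in C^2\cdot\hull(X_a)$. Applying $f_a$ gives $|z_i(a)-\hat z_i(a)|\le C^2\tau$.
\end{proof}

Sampling hits a given error about $s/m$ times, while $\ln|\cE|$ is proportional to $1/m$. The size $m$ therefore cancels in the next lemma. Put $G=\frac{2d}{\eta}\ln(2N|\cG|(k+1))=\tO(r^3\chi^2)$.

\begin{lemma}[Shrinking]\label{lem:shrink}
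Suppose $\sigma=C^2\tau+2\eps<1$. There is a station with parameters $(J,m,b,\tau)$ that returns sets $S_i\subseteq B_i$ of size at most $m/(2\ell)$, with the following guarantee. Call a $\sigma$-error of a light row \emph{lost} if it lies in $B_i\setminus S_i$. For every input sequence,
\[
\E[\text{number of lost errors}]\le\frac{G|J|(b+1)}{s}+2\gamma H,
\]
where $H$ is the total number of $\tau$-errors in the sets $B_i$ of heavy rows.
\end{lemma}
\begin{proof}
The station keeps a weight for each expert in $\cE$, initially $1$. It samples $B_i$ and processes the slots in order. Before slot $e$, let $S_i^e$ be the set of arms $a$ such that the experts whose output contains $a$ hold at least a $\gamma$ fraction of the weight. Then $|S_i^e|\le2d\eta m/\gamma=m/(2\ell)$.

Slot $e$ is a \emph{miss} if its arm $a$ lies outside $S_i^e$ and has deviation greater than $C^2\tau+\eps$. On a miss, the station doubles the weight of every expert whose output contains $a$. In the end it returns $S_i=S_i^e$ for an independent uniform $e\in[s]$.

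Let $Z$ and $Z'$ count the misses in light and heavy rows. By \eqref{eq:deviation}, every miss is at a $C^2\tau$-error. So the expert of Lemma~\ref{lem:advice} ends with weight at least $2^Z$. Each miss multiplies the total weight by at most $1+\gamma$, whence $2^Z\le|\cE|(1+\gamma)^{Z+Z'}$. Since $\gamma\le1/8$, this gives
\[
Z\le2\ln|\cE|+2\gamma Z'.
\]
Clearly $\E Z'\le sH/m$. By \eqref{eq:deviation}, slot $e$ is a miss whenever it holds a $\sigma$-error outside $S_i^e$. The arm in slot $e$ is independent of $S_i^e$, so $\E Z$ is at least $s/m$ times the expected number of lost errors. Combining these three inequalities with Lemma~\ref{lem:advice} proves the claim.
\end{proof}

\subsection{A first prediction}

\begin{lemma}[Prediction]\label{lem:predict}
Suppose the rows come with sets $B_i$ of size at most $m$, and $s\ge\beta:=\lceil\lambda/\eta\rceil$. There is a station that, for each row, returns a witness, gives up, or forwards a prediction $\hat z_i:B_i\to[0,1]$. It gives up on $\tO(rN/(\eta s))$ rows. With probability at least $1-Nse^{-\lambda}$, every forwarded row has at most $\eta m$ $2\eps$-errors.
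\end{lemma}
\begin{proof}
The station keeps a set of candidates for $(v_1,\dots,v_N,\theta_1,\dots,\theta_k)$, initially $\cG^{N+k}$. Its current guess for an entry $(i,a)$ is a median of $\min(\langle v_i,\theta_a\rangle,2)$ over the candidates. It samples $B_i$ and processes $\lfloor s/\beta\rfloor$ blocks of $\beta$ slots in order.
\begin{itemize}
\item If an answer in the block exceeds $1$, it returns that arm as a witness.
\item Otherwise, if all answers in the block are within $\eps$ of the guesses, it forwards the guesses clipped to $[0,1]$.
\item Otherwise it takes an answer that is more than $\eps$ from its guess, deletes all candidates whose value is more than $\eps$ from that answer, and moves to the next block.
\end{itemize}
If the blocks run out, it gives up.

A deletion step removes at least half of the candidates and keeps the true one. So there are at most $(N+k)\log_2|\cG|$ such steps, and each row that is given up uses $\lfloor s/\beta\rfloor$ of them.

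A block that leads to forwarding contains no $2\eps$-error of the clipped guesses. The guesses at the start of a block are independent of its slots. If they have more than $\eta m$ such errors, the block avoids them all with probability at most $(1-\eta)^\beta\le e^{-\lambda}$. There are at most $Ns$ blocks.
\end{proof}

\subsection{Removing the errors}

Repeated use of Lemma~\ref{lem:shrink} is not enough. A few rows that retain many errors would make $H$ large and hide the rare errors of the other rows. We must recognize these rows, although $s$ random queries may hit none of their errors. We do so by searching for all errors inside a random set of columns that is common to all rows.

\begin{proof}[Proof of Theorem~\ref{thm:completion}]
Let $b'=6\lambda\rho$. We will take $K\ge b'/\eta$, so that $s\ge\beta$, and $b'\le\eta m$ whenever $m>s$.

\textbf{The pipeline.} For $m=k,k/2,k/4,\dots$, as long as $m>s$, run a \emph{sweep} made of new stations. A row enters the sweep with a set $B$ of at most $m$ unresolved arms, initially its mask. It first visits the station of Lemma~\ref{lem:predict} and obtains a prediction $\hat z$. Define
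\[
b_j=\eta m\rho^{-j},\qquad\tau_0=2\eps,\qquad\tau_{j+1}=C^2\tau_j+4\eps,\qquad\phi_j=\min(1,\lambda/b_{j+1}).
\]
Then $b_\ell<1$ and $\tau_\ell\le6\ell C^{2\ell}\eps\le(W-1)\eps<1$. The row next passes through levels $j=0,\dots,\ell-1$, each with two parts.
\begin{enumerate}
\item \emph{Cover.} Apply a shrinking station with parameters $([k],m,b_j,\tau_j)$ to $B$, and remove its output from $B$.
\item \emph{Audit.} Fresh public coins put each arm into a set $J$ independently with probability $\phi_j$. Starting from $B\cap J$, apply shrinking stations with parameters $(J,m',b',\tau_j)$ for $m'=m,m/2,\dots$ as long as $m'>s$, each to the output of the previous one. One more station queries the at most $s$ arms that remain. It gives up if some deviation exceeds $\tau_{j+1}-\eps$. The audit does not change $B$.
\end{enumerate}
After the last level, the arms still in $B$ are resolved with the values $\hat z$. At most $\ell\cdot m/(2\ell)=m/2$ arms were removed, and they enter the next sweep.

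Once $m\le s$, a final station queries all unresolved arms. It returns a witness if it sees one. Otherwise it completes the estimate with the answers, which are accurate to $\eps$. There are at most $h$ sweeps and $O(\ell h^2)$ stations.

Fix a sweep. Call a row \emph{$j$-heavy} if it is forwarded into level $j$ with more than $b_j$ $\tau_j$-errors in $B$. For $j=\ell$, this refers to the end of the sweep. Let $H_j$ be the total number of these errors over all $j$-heavy rows.

\textbf{Few errors survive in heavy rows.} We show that
\begin{equation}\label{eq:heavy}
\E H_j=\tO(G\rho k/s)\qquad\text{for }0\le j\le\ell.
\end{equation}
Always $H_j\le Nk$. Since $N\le2T$ and $k,s\le T$, Lemma~\ref{lem:predict} gives $\E H_0\le1/s$.

Consider level $j$. The rows forwarded by the cover, their sets $B$ and their predictions are independent of $J$. Call $J$ \emph{typical} if each of these rows that is not $j$-heavy satisfies both of the following.
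\begin{enumerate}
\item[(a)] The set $B\cap J$ contains at most $b'$ $\tau_j$-errors.
\item[(b)] If $B$ contains $x>b_{j+1}$ $\tau_{j+1}$-errors, then at least $\phi_jx/2$ of them lie in $J$.
\end{enumerate}
The count in (a) has mean at most $\phi_jb_j\le\lambda\rho=b'/6$. The count in (b) has mean at least $\lambda$, unless $\phi_j=1$, in which case (b) is trivial. By Chernoff bounds, $J$ is atypical with probability at most $2Ne^{-\lambda/8}$. This case contributes at most $1/s$ to $\E H_{j+1}$.

Suppose $J$ is typical. The $j$-heavy rows contribute at most $H_j$ to $H_{j+1}$. Consider any other row that is $(j+1)$-heavy, with $x$ errors. By (a), it is light at every shrinking station of the audit. By (b), it began the audit with at least $\phi_jx/2$ $\tau_{j+1}$-errors in $B\cap J$. By \eqref{eq:deviation}, it would have been given up if one of them had reached the last station. So all of them were lost. If $R$ is the total number of errors lost in the audit, we conclude that
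\[
H_{j+1}\le H_j+2R/\phi_j .
\]

Let $H_j^J$ count the errors of $H_j$ whose arms lie in $J$. By (a), the quantity $H$ of Lemma~\ref{lem:shrink} is at most $H_j^J$ at each of the at most $h$ shrinking stations of the audit. Apply that lemma conditionally on the coins preceding each station, which determine $J$, whether it is typical, and the input sequence. Since $\E|J|=\phi_jk$ and $\E H_j^J=\phi_j\E H_j$,
\[
\E\big[R\cdot\mathbf 1\{J\text{ typical}\}\big]\le h\phi_j\Big(\frac{Gk(b'+1)}s+2\gamma\,\E H_j\Big).
\]
The factor $\phi_j$ cancels, and $4\gamma h=1/(2\ell)$. Therefore
\[
\E H_{j+1}\le\Big(1+\frac1{2\ell}\Big)\E H_j+\frac{2hGk(b'+1)+1}{s}.
\]
Iterating at most $\ell$ times proves \eqref{eq:heavy}.

\textbf{Few rows are given up.} By \eqref{eq:deviation}, a row given up at level $j$ has a $(C^2\tau_j+2\eps)$-error in $B\cap J$. Such an error was either lost by the cover or is counted in $H_j$. These errors are determined before $J$ is drawn, so each lies in $J$ with probability $\phi_j$. By Lemma~\ref{lem:shrink}, the expected number of rows given up at this level is at most
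\[
\phi_j\Big(\frac{Gk(b_j+1)}s+(1+2\gamma)\E H_j\Big)=\tO(G\rho k/s),
\]
where we used $\phi_j(b_j+1)\le\lambda\rho+1$ and \eqref{eq:heavy}. The prediction station gives up on $\tO(rN/(\eta s))=\tO(GN/s)$ further rows.

\textbf{Counting failures.} Since $b_\ell<1$, a row in which the sweep resolves some arm with error greater than $\tau_\ell$ is $\ell$-heavy. There are at most $H_\ell$ such rows. Summing over levels and sweeps, and using $k\le N$, the expected number of failures is $\tO(G\rho N/s)$. Both $G\rho$ and $b'/\eta$ are $\tO(r^3\chi^2\rho)$, and neither depends on $\eps$ or $s$. So a suitable $K$ exists.
\end{proof}

\section{Conclusion}

When click-through rates have fixed rank, a learner can compete with the best arm of every user at the cost, up to logarithms, of a single bandit problem with $n+k$ arms. This holds for every such matrix, every order of arrival and every oblivious scaling.

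Three questions remain open. First, Lemmas~\ref{lem:shrink} and~\ref{lem:predict} enumerate exponentially large sets, and we do not know whether the rate is attainable in polynomial time. Second, each level of a sweep multiplies the error threshold by $C^2$, so our bound is not simultaneously polynomial in $r$ and polylogarithmic in $k$. We do not know whether this loss is necessary. Third, Lemma~\ref{lem:simulation} needs arrivals and scales that do not react to the learner, whereas \cite{LMP} allow adaptive scales in rank one. An adaptive adversary could stall exactly those users whose queries reveal an error, and it would be interesting to know whether this changes the rate.

\end{document}
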